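# Exact coupling thresholds for a two-parameter family of extended MF-FBSDEs with nonlinear adjoint functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu's theory of extended mean-field forward-backward stochastic differential equations (MF-FBSDEs) requires the mean-field parameter $\tau$ inside the nonlinear adjoint function to be small. We determine how far this can be relaxed for systems with additive noise, cocoercive data, control $u=h(t,Y+\tau\mathbb E[Y])$ and drift $u+\gamma\mathbb E[u]$. In dimension one, the system is uniquely solvable for all such data and all horizons if and only if $\gamma=\tau$, or $\gamma\tau=0$ and $|\gamma|+|\tau|\le1$. At every other point, however close to the origin, uniqueness fails for some smooth deterministic coefficients with nondegenerate noise. Existence fails there for some linear-quadratic data with random weights and input constraints. In dimension at least two only the line $\gamma=\tau$ remains, and for a fixed initial state we compute the critical horizon exactly.

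*Keywords:* Extended MF-FBSDE; Nonlinear adjoint function; Input constraints; Non-uniqueness.

## 1 Introduction

We work on a complete probability space $(\Omega,\mathscr F,P)$ carrying a $d$-dimensional Brownian motion $W=(W_1,\dots,W_d)^\top$. Its augmented natural filtration is $\mathbb F=\{\mathscr F_t\}_{t\ge0}$.

The maximum principle turns a convex stochastic control problem into a coupled FBSDE. On long horizons such equations are usually solved by the method of continuity under a monotonicity condition [7], also in the mean-field case [2]. The domination-monotonicity conditions of Yu [12] were carried over to mean-field equations by Tian and Yu [10]; see [14] for discrete time.

Wu [11], following work of Liu, Niu, Wang and Yu cited there, allows a *nonlinear* adjoint function, which covers convex control costs and random input constraints. This function is evaluated at $B^\top Y+\tau\bar B^\top\mathbb E[Y]+D^\top Z$. The constant $\tau$ is assumed to be small, and no threshold is given.

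We find the thresholds for the system
$$
\begin{cases}
dX(t)=\big(u(t)+\gamma\,\mathbb E[u(t)]\big)dt+\kappa(t)\,dW(t),\qquad u(t)=h\big(t,Y(t)+\tau\,\mathbb E[Y(t)]\big),\\
dY(t)=-f(t,X(t))\,dt+Z(t)\,dW(t),\qquad t\in[0,T],\\
X(0)=\Psi(Y(0)),\qquad Y(T)=\Phi(X(T)).
\end{cases}\tag{1.1}
$$
Here $X,Y\in\mathbb R^n$, $\gamma,\tau\in\mathbb R$, and $-h,f,\Phi,-\Psi$ are cocoercive (Assumption 1). For $n=1$ this means nondecreasing and Lipschitz. Three lines in the $(\gamma,\tau)$-plane have a direct meaning.

- For $\gamma=\tau$, (1.1) is the Hamiltonian system of the control problems in [11], with one population, $A=\bar A=C=D=0$ and $B=\bar B=I$.
- For $\gamma=0$, the drift is the one from which the method of continuity starts in [11].
- For $\tau=0$, (1.1) describes a mean field game in which the average control enters the dynamics.

For $\tau$ between $0$ and $\gamma$, the agents internalize part of their effect on the population, in the spirit of the interpolated games of [3].

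**Problem (R).** For which $(\gamma,\tau)$ is (1.1) uniquely solvable for all $T$ and all data satisfying Assumption 1?

For $n=1$ the answer is a line and two segments:
$$
\mathcal W:=\{\gamma=\tau\}\ \cup\ \{\tau=0,\ |\gamma|\le1\}\ \cup\ \{\gamma=0,\ |\tau|\le1\}.\tag{1.2}
$$
Sufficiency is Theorem 3.3. Outside $\mathcal W$, Theorem 4.1 gives smooth deterministic data with unit noise and at least two solutions. Theorem 5.1 gives random linear-quadratic data with no solution. For $n\ge2$ the answer is $\{\gamma=\tau\}$, by Theorem 5.2.

The set $\mathcal W$ has empty interior, so no smallness condition on $(\gamma,\tau)$ alone is sufficient. Moreover, for $n=1$ and $0<|\gamma|\le1$, the game $\tau=0$ and the control problem $\tau=\gamma$ are always well posed, yet every intermediate value of $\tau$ is ill posed for some data.

**Problem (H).** Let $\gamma\neq\tau$, let $\Psi$ be constant, and fix the cocoercivity constants $L_h,L_f>0$ and $L_\Phi\ge0$. Up to which horizon is (1.1) always uniquely solvable?

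Set
$$
\Theta:=\max_{z\in\mathbb R}\frac{(1+\gamma-z)(z-1-\tau)}{(1+|z|)^2},\qquad
\nu_*:=\sqrt{L_hL_f\Theta},\qquad
T^*:=\frac1{\nu_*}\arctan\frac{L_f}{L_\Phi\nu_*},\tag{1.3}
$$
where $T^*=\pi/(2\nu_*)$ if $L_\Phi=0$. We have $0<\Theta\le(\gamma-\tau)^2/4$. Maximizing a quadratic in $1/(1+z)$ gives
$$
\Theta=\frac{(\gamma-\tau)^2}{4(2+\gamma)(2+\tau)}\qquad\text{if }\gamma,\tau\ge-1 .
$$
Unique solvability holds for $T<T^*$ (Theorem 3.3). If $n\ge2$, it fails for some data whenever $T>T^*$ (Theorem 5.2). We do not treat $T=T^*$. For $n=1$, $L_h=L_f=1$ and $L_\Phi=0$, we determine the order of the critical horizon on compact subsets of $\{\gamma\tau>0\}$: it is $|\gamma-\tau|^{-1}$.

We compare these results with earlier work on three points.

First, the conditions in [2, 10, 11, 14] are sufficient conditions. Our case $\gamma=\tau$ follows the same monotonicity argument, and we claim no novelty for it. No dimension-free argument can give the two segments in (1.2), since they disappear when $n=2$.

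Second, the closest global results keep one of $h,f$ linear with deterministic slope. Hu, Huang and Li [6] treat constrained games with a deterministic quadratic cost in $X-\mathbb E[X]$. Carmona, Dayanıklı, Delarue and Laurière [3] treat interpolated games with a quadratic control cost.

Third, ill-posed mean field games are well known in non-monotone settings [1, 4]. Our examples also occur where the corresponding linear theory has no obstruction. If $(1+\gamma)(1+\tau)\ge0$, every affine system (1.1) with deterministic slopes and fixed initial state is well posed (Remark 3.2).

The proofs use several standard tools: the method of continuity [7], sector estimates of small-gain type [13], linearization by difference quotients with a Riccati equation [8], and the Brouwer degree [5]. They do not rely on the theorems of [11].

## 2 Notations

As in [11], $L^2_{\mathscr F_T}$ and $L^2_{\mathbb F}$ denote the square-integrable $\mathscr F_T$-measurable variables and the square-integrable progressive processes. The space $S^2_{\mathbb F}$ consists of continuous adapted processes with square-integrable supremum. A solution is a triple $(X,Y,Z)\in S^2_{\mathbb F}\times S^2_{\mathbb F}\times L^2_{\mathbb F}$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathscr F_t]$, and $\Pi_U$ for the projection onto a closed convex set $U$.

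A map $g:\mathbb R^n\to\mathbb R^n$ is *cocoercive with constant* $L\ge0$ if
$$|g(x)-g(\bar x)|^2\le L\langle g(x)-g(\bar x),x-\bar x\rangle\qquad\text{for all }x,\bar x.$$
Such a map is $L$-Lipschitz. Projections and Lipschitz gradients of convex functions are examples.

For real functions $\alpha\in C[0,T]$ and $\beta\in W^{1,1}(0,T)$, put
$$
\operatorname{osc}\alpha:=\max\alpha-\min\alpha,\qquad
\|\beta\|_*:=|\beta(0)|+\int_0^T|\dot\beta|\,dt+|\beta(T)| .
$$
The letter $C$ denotes a constant that may change from line to line.

## 3 Well-posedness of the extended MF-FBSDE

The lemmas and the theorem of this section are proved in the Appendix.

### 3.1 Assumptions

**Assumption 1.**

(i) The maps $h,f$ are progressively measurable, $\Phi$ is $\mathscr F_T$-measurable and $\Psi$ is deterministic. Moreover $h(\cdot,0),f(\cdot,0),\kappa\in L^2_{\mathbb F}$ and $\Phi(0)\in L^2_{\mathscr F_T}$.

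(ii) The maps $-h(t,\cdot)$, $f(t,\cdot)$, $\Phi$ and $-\Psi$ are cocoercive with deterministic constants $L_h,L_f>0$ and $L_\Phi,L_\Psi\ge0$.

**Remark 3.1.** The condition on $h$ is the definition of an adjoint function in [11]. Assumption 1 gives domination and monotonicity when the expectations are held fixed. The monotonicity inequality of [11] is printed for two arbitrary values of the mean arguments. Read literally, it forces the coefficients to be independent of the means, as one sees by letting $V-\bar V\to0$ along an arbitrary direction. We therefore use the reading with fixed means.

For continuous deterministic $\alpha,\beta$, the *frozen system* is (1.1) with $\gamma=\tau=0$ and coefficients
$$h(t,y+\beta(t)),\qquad f(t,x+\alpha(t)),\qquad \Phi(x+\alpha(T)),\qquad \Psi.$$
Adding $\alpha$ to its state gives a one-to-one correspondence between solutions of (1.1) and frozen solutions satisfying
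$$
\alpha(t)=\gamma\,\mathbb E\int_0^tu\,ds,\qquad \beta(t)=\tau\,\mathbb E[Y(t)].\tag{3.1}
$$

### 3.2 Prior estimates

For $v=(\xi,u,p,\eta)\in\mathbb R^n\times L^2_{\mathbb F}\times L^2_{\mathbb F}\times L^2_{\mathscr F_T}$, let
$$
X(t)=\xi+\int_0^t(u+\gamma\mathbb Eu)\,ds+\int_0^t\kappa\,dW,\qquad
Y(t)=\mathbb E_t\Big[\eta+\int_t^Tp\,ds\Big],
$$
$$
G(v):=\big(\Psi(Y(0)),\ h(\cdot,Y+\tau\mathbb EY),\ f(\cdot,X),\ \Phi(X(T))\big).
$$
The map $G$ is Lipschitz. By martingale representation, its fixed points correspond to the solutions of (1.1). If $L_\Psi=0$ or $L_\Phi=0$, the corresponding component is prescribed, and we delete it from $v$ and $G$. We use the norm
$$
\|v\|^2=\mathsf U^2+\mathsf P^2,\qquad
\mathsf U^2=\frac{|\xi|^2}{L_\Psi}+\frac{\|u\|^2}{L_h},\qquad
\mathsf P^2=\frac{\|p\|^2}{L_f}+\frac{\|\eta\|^2}{L_\Phi}.
$$

**Lemma 3.1.** *Let Assumption 1 hold. Suppose that either $\gamma=\tau$, or $\gamma\ne\tau$, $L_\Psi=0$ and $T<T^*$. Then, for all $v,\bar v$ and $\lambda\in[0,1]$,*
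$$
\|v-\bar v\|\le C\,\big\|v-\bar v-\lambda\big(G(v)-G(\bar v)\big)\big\|,
$$
*where $C$ depends only on $T,\gamma,\tau$ and the constants in Assumption 1.*

Now let $n=1$, and let $L$ be the largest constant in Assumption 1. The difference of two frozen solutions satisfies
$$
\begin{cases}
\dot x=-a\,(y+\beta),\qquad x(0)=-\psi\,y(0),\\[2pt]
y(t)=\mathbb E_t\Big[g\,(x(T)+\alpha(T))+\displaystyle\int_t^Tq\,(x+\alpha)\,ds\Big].
\end{cases}\tag{3.2}
$$
Here $\alpha,\beta$ are the differences of the inputs. The coefficients $a,q,g,\psi\in[0,L]$ are the difference quotients of $-h,f,\Phi,-\Psi$, with $0/0=0$.

**Lemma 3.2.** *There is $\vartheta=\vartheta(L,T)<1$ such that every solution of (3.2) has the following properties.*

*(i) If $\beta=0$ and $\alpha(0)=0$, then $\operatorname{osc}\mathbb E[x]\le\vartheta\operatorname{osc}\alpha$.*

*(ii) If $\alpha=0$ and $\beta\in W^{1,1}$, then $\|\mathbb E[y]\|_*\le\vartheta\|\beta\|_*$.*

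### 3.3 Existence and uniqueness

**Theorem 3.3.** *Under Assumption 1, System (1.1) has a unique solution in each of the following cases:*

*(a) $\gamma=\tau$;*

*(b) $\gamma\neq\tau$, $\Psi$ is constant and $T<T^*$;*

*(c) $n=1$, $\gamma\tau=0$ and $|\gamma|+|\tau|\le1$.*

**Remark 3.2.** Suppose that $\Psi$ is constant and that $h,f,\Phi$ are affine with deterministic slopes. Then the mean and the centered part of (1.1) solve two separate systems without mean-field terms. In the system for the mean, the slope of $h$ is multiplied by $(1+\gamma)(1+\tau)$. If this product is nonnegative, both systems are uniquely solvable by (a).

### 3.4 A discrete obstruction

A *scheme* consists of independent finite-valued random variables $\theta_1,\dots,\theta_r$ and nonnegative variables $a_k,q_k$ that are measurable for $\mathscr G_k=\sigma(\theta_1,\dots,\theta_k)$. In discrete time $\mathbb E_k$ denotes conditioning on $\mathscr G_k$. For $w=(\alpha,\beta)\in\mathbb R^{2r}$ consider
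$$
x_k-x_{k-1}=-a_k(y_k+\beta_k),\qquad x_0=0,\qquad
y_k=\mathbb E_k\sum_{j\ge k}q_j(x_j+\alpha_j).\tag{3.3}
$$
Backward induction gives the unique solution. Omitting terms of index $r+1$, put
$$
H_k=q_k+\mathbb E_k[\mu_{k+1}H_{k+1}],\qquad \mu_k=\frac1{1+a_kH_k},\tag{3.4}
$$
and $b_k=q_k\alpha_k+\mathbb E_k[\mu_{k+1}b_{k+1}-(1-\mu_{k+1})\beta_{k+1}]$. Then
$$x_k=\mu_k\big(x_{k-1}-a_k(b_k+\beta_k)\big),\qquad y_k=H_kx_k+b_k.$$
Define the *response matrix* $\mathcal R$ by $\mathcal Rw=(\mathbb Ex,\mathbb Ey)$, and set
$$
\Sigma:=\operatorname{diag}(\gamma I_r,\tau I_r),\qquad \Delta:=\det(I-\Sigma\mathcal R).
$$

These formulas hold for bounded nonnegative adapted coefficients on any filtration. For coefficients with a common bound they give
$$
|x_k|+|y_k|\le C|w|,\qquad
|\mathcal R-\mathcal R'|\le C\sum_k\mathbb E\big[|a_k-a_k'|+|q_k-q_k'|\big],\tag{3.5}
$$
where $C$ depends only on $r$ and that bound.

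**Lemma 3.4.** *For every $(\gamma,\tau)\notin\mathcal W$ there is a scheme with $\Delta<0$. If in addition $(\gamma,\tau)$ lies in a compact set $\mathcal K\subset\{\gamma\tau>0\}$, one can take $r=4$ and $a_k,q_k\le C_{\mathcal K}/|\gamma-\tau|$.*

To pass to continuous time, let $n=1$ and $\Phi=\Psi=0$. Divide $[0,T]$ into $r$ rounds. Each round consists of a *waiting*, a *control* and a *cost* interval, in this order. Call the data *alternating* if $h=0$ outside the control intervals and $f=0$ outside the cost intervals.

For such data, $\mathbb E\int_0^tu\,ds$ is constant on each cost interval, and $\mathbb E[Y]$ is constant on each control interval. The frozen system depends only on the values of $\alpha$ on cost intervals and of $\beta$ on control intervals. Freeze these at the constants $w\in\mathbb R^{2r}$, and let $\mathsf R(w)\in\mathbb R^{2r}$ collect the resulting values of $\mathbb E\int_0^tu\,ds$ and $\mathbb E[Y]$. By Lemma 3.1 with $\gamma=\tau=0$, the map $\mathsf R$ is Lipschitz in $w$ and in $\kappa\in L^2_{\mathbb F}$.

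To *shift the data by* $c\in\mathbb R^{2r}$ means to use $f(t,x+c_k)$ and $h(t,y+c_{r+k})$ in round $k$. By (3.1), the solutions of (1.1) with shifted data correspond one-to-one to the solutions of
$$
w-\Sigma\,\mathsf R(w)=c.\tag{3.6}
$$

## 4 Application to systems with deterministic linear-convex data

The coefficients of a scheme are random. We now realize them, approximately, as the slopes of deterministic nonlinear functions along a solution. The idea is to store $\theta_1,\theta_2,\dots$ at successively finer scales of the scalar state.

**Theorem 4.1.** *Let $n=1$ and $(\gamma,\tau)\notin\mathcal W$. There are $T>0$ and deterministic $C^\infty$ functions $h(t,y)$, $f(t,x)$ satisfying Assumption 1 such that (1.1), with $\Phi=\Psi=0$ and $\kappa\,dW=dW_1$, has at least two solutions.*

*Proof.* Take a scheme with $\Delta<0$. By (3.5) we may assume that all $q_k>0$. We regard $q_k$ and the variables $\mu_k$ in (3.4) as functions of $(\theta_1,\dots,\theta_k)$.

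**Stage 1: a nonlinear discrete system.** Let $\varepsilon\in(0,1)$. Let $\zeta_1,\dots,\zeta_r$ be independent centered Gaussians, where $\zeta_k$ has standard deviation $\varepsilon^{2k-2}$. Let $\Gamma_k$ be a $1$-periodic step function that takes each value of $\theta_k$ on a subinterval of $[0,1)$ whose length is the probability of that value.

Start from $S_1=\zeta_1$. For $k=1,\dots,r$ in turn, define the label
$$
\ell_k(s)=\Big(\ell_{k-1}\big(\mathsf x_{k-1}^{-1}(s)\big),\ \Gamma_k\big(s/\varepsilon^{2k-1}\big)\Big),\qquad s\in\mathbb R,
$$
with the first entry absent for $k=1$. Choose smooth functions $\tilde\mu_k$ and $\tilde q_k$ such that:

- their values lie in $[\min\mu_k,1]$ and $[\min q_k,\max q_k]$, respectively;
- $\tilde\mu_k=1$ outside a compact set;
- $(\tilde\mu_k,\tilde q_k)(S_k)=(\mu_k,q_k)(\ell_k(S_k))$ with probability at least $1-\varepsilon$.

This is possible because $\ell_k$ has locally finitely many jumps and $S_k$ has a density. Then put
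$$
\mathsf x_k(s)=\int_0^s\tilde\mu_k,\qquad X_k=\mathsf x_k(S_k),\qquad S_{k+1}=X_k+\zeta_{k+1}\quad(k<r).
$$

Define $f_k$ by $f_k(0)=0$ and $f_k'(\mathsf x_k(s))=\tilde q_k(s)$. Working backwards, define $\mathsf y_k$ and $h_k$ by
$$
\mathsf y_k(s)=f_k(\mathsf x_k(s))+\mathbb E\,\mathsf y_{k+1}\big(\mathsf x_k(s)+\zeta_{k+1}\big),\qquad
h_k(\mathsf y_k(s))=\mathsf x_k(s)-s,
$$
where the expectation is omitted for $k=r$.

The derivatives of $\mathsf x_k$, $\mathsf y_k$ and $f_k$ lie between positive constants independent of $\varepsilon$. Hence $h_k$ is well defined, smooth, nonincreasing and Lipschitz. It is bounded because $\tilde\mu_k=1$ outside a compact set. By construction, $X_k$ and $Y_k=\mathsf y_k(S_k)$ solve
$$
X_k=X_{k-1}+\zeta_k+h_k(Y_k+\beta_k),\qquad
Y_k=\mathbb E\Big[\sum_{j\ge k}f_j(X_j+\alpha_j)\,\Big|\,\zeta_1,\dots,\zeta_k\Big]\tag{4.1}
$$
with $X_0=0$ and $w=(\alpha,\beta)=0$.

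**Stage 2: the slopes approximate the scheme.** Put $\tilde H_k=\mathsf y_k'(S_k)/\tilde\mu_k(S_k)$. Differentiating the definitions gives $f_k'(X_k)=\tilde q_k(S_k)$ and
$$
\tilde H_k=\tilde q_k(S_k)+\mathbb E\big[\tilde\mu_{k+1}(S_{k+1})\tilde H_{k+1}\,\big|\,\zeta_1,\dots,\zeta_k\big],\qquad
-h_k'(Y_k)=\frac{\tilde\mu_k(S_k)^{-1}-1}{\tilde H_k}.\tag{4.2}
$$
These are the relations (3.4), solved for $a_k$.

Given $\zeta_1,\dots,\zeta_{k-1}$, the variable $S_k/\varepsilon^{2k-1}$ is Gaussian with standard deviation $1/\varepsilon$. Its fractional part $V_k$ therefore has conditional density $1+O(\varepsilon)$, uniformly. Let $F_k$ be the conditional distribution function of $V_k$, and realize the scheme by
$$\theta_k:=\Gamma_k(F_k(V_k)).$$
This variable has the required law and is independent of $\zeta_1,\dots,\zeta_{k-1}$. It equals $\Gamma_k(V_k)$ with probability $1-O(\varepsilon)$. By the independence, replacing $\mathscr G_k$ by $\sigma(\zeta_1,\dots,\zeta_k)$ changes neither (3.4) nor $\mathcal R$.

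We claim that
$$
P\big(\ell_k(S_k)=(\theta_1,\dots,\theta_k)\big)\to1\qquad(\varepsilon\to0).\tag{4.3}
$$
The case $k=1$ was just shown. For $k\ge2$, the uniform bi-Lipschitz bounds on the $\mathsf x_j$ give three facts:

- the variables $S_{k-1}$ are tight and have uniformly bounded densities;
- $\ell_{k-1}$ has at most $C\varepsilon^{-(2k-3)}$ jumps in each unit interval;
- $|\mathsf x_{k-1}^{-1}(S_k)-S_{k-1}|\le C|\zeta_k|$.

Since $\zeta_k$ is independent of $S_{k-1}$ and has size $\varepsilon^{2k-2}$, for each $R\ge1$ we get
$$
P\Big(|S_{k-1}|\le R,\ \ \ell_{k-1}\big(\mathsf x_{k-1}^{-1}(S_k)\big)\ne\ell_{k-1}(S_{k-1})\Big)\le CR\varepsilon .
$$
Tightness and induction prove (4.3).

Comparing (4.2) with (3.4) by backward induction, we conclude that $-h_k'(Y_k)-a_k$ and $f_k'(X_k)-q_k$ are uniformly bounded and tend to $0$ in $L^1$. By (3.5), the response matrix $\tilde{\mathcal R}$ of these slopes tends to $\mathcal R$. Fix $\varepsilon$ so that
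$$
\det(I-\Sigma\tilde{\mathcal R})<0.\tag{4.4}
$$

**Stage 3: a degree count.** System (4.1) is solvable for every $w$ by backward induction. Indeed, at step $k$ one solves an equation $x=s+h_k(\phi(x)+\beta_k)$ with $\phi$ nondecreasing and Lipschitz. Its unique root is nondecreasing and $1$-Lipschitz in $s$. Write $\mathsf R_0(w)=(\mathbb EX,\mathbb EY)$.

Differences of solutions satisfy (3.3), with averaged slopes as coefficients. By (3.5), the solution is unique, $\mathsf R_0$ is Lipschitz, and $\mathsf R_0$ is differentiable at $0$ with derivative $\tilde{\mathcal R}$.

Let $c=-\Sigma\mathsf R_0(0)$. By (4.4), the Brouwer degree of $I-\Sigma\mathsf R_0$ at the value $c$ is $-1$ on a small ball around $0$.

On a large ball the degree is $+1$. To see this, suppose $w-\lambda\Sigma\mathsf R_0(w)=c$ with $\lambda\in[0,1]$. Since the $h_k$ are bounded, $\mathbb E|X_k|$ is bounded independently of $w$. This bounds $\alpha$, then $\mathbb EY$, and then $\beta$. So the map is homotopic to the identity without taking the value $c$ on a large sphere. By additivity, the degree on the region between the two spheres is $2$.

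**Stage 4: continuous time.** Take alternating data with unit noise. In round $k$, the waiting interval has length $\varepsilon^{4k-4}$ and the other two intervals have length $\delta$. On the control interval, let $h$ be $h_k(y)$ times a smooth nonnegative bump in $t$ of integral $1$. On the cost interval, let $f$ be $f_k(x)$ times such a bump. All bumps are rescaled copies of one function in $C_c^\infty(0,1)$. Let $\mathsf R_\delta$ be the corresponding map in (3.6).

By Brownian scaling, $\mathsf R_\delta$ is unchanged if the control and cost intervals are stretched to length $1$ and the noise intensity on them is set to $\sqrt\delta$. In the stretched system only $\kappa$ depends on $\delta$, and for $\delta=0$ its frozen solution is given by (4.1). Lipschitz dependence on $\kappa$ yields
$$\sup_w|\mathsf R_\delta(w)-\mathsf R_0(w)|\le C\sqrt\delta.$$
Both nonzero degrees therefore persist for small $\delta>0$. Equation (3.6) then has a solution in the small ball and another outside it. The data shifted by $c$ are smooth and deterministic, and they prove the theorem. ∎

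## 5 Application to linear-quadratic systems with input constraints

We now take $h$ to be a projection, as in Problem (LQ-IC) of [11].

**Theorem 5.1.** *Let $n=1$ and $(\gamma,\tau)\notin\mathcal W$. There are $T>0$ and progressively measurable $U(t)\in\{\{0\},\mathbb R\}$ and $Q(t)\in\{0,1\}$ such that (1.1) with*
$$h(t,y)=\Pi_{U(t)}(-y),\qquad f(t,x)=Q(t)x,\qquad \Phi=\Psi=\kappa=0$$
*has infinitely many solutions. After a suitable deterministic shift of the data it has none. If in addition $(\gamma,\tau)$ lies in a compact set $\mathcal K\subset\{\gamma\tau>0\}$, one can take $T\le C_{\mathcal K}/|\gamma-\tau|$.*

The order of $T$ is optimal. By Theorem 3.3(b) and $\Theta\le(\gamma-\tau)^2/4$, such data give a unique solution whenever $T<\pi/|\gamma-\tau|$.

*Proof.* Take the scheme of Lemma 3.4 and multiply all its coefficients by $\lambda\in[0,1]$. The determinant $\Delta$ is continuous in $\lambda$, equals $1$ at $\lambda=0$ and is negative at $\lambda=1$. So there is a scheme with $\Delta=0$ and no larger coefficients. Let $\Lambda\ge1$ bound them.

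Use waiting intervals of length $1$, and control and cost intervals of length $\Lambda$. Thus $T=r(1+2\Lambda)$. Generate $\theta_k$ from the increment of $W_1$ on the $k$-th waiting interval. Let $U=\mathbb R$ during the first $a_k$ time units of the $k$-th control interval, and $U=\{0\}$ at all other times. Let $Q=1$ during the first $q_k$ time units of the $k$-th cost interval, and $Q=0$ at all other times.

The frozen system is solved by (3.3). Its state equals $x_k$ on the $k$-th cost interval, and $Y=y_k$ on the $k$-th control interval. Hence (3.6) becomes
$$(I-\Sigma\mathcal R)w=c.$$
This square matrix is singular. There are therefore infinitely many solutions for $c=0$, and none for $c$ outside its range. The bound on $T$ follows from Lemma 3.4. ∎

The examples persist on all longer horizons, by extending $h$ and $f$ by zero.

**Theorem 5.2.** *Let $n\ge2$, $\gamma\ne\tau$, $L_h,L_f>0$, $L_\Phi\ge0$ and $T>T^*$. There are random linear data satisfying Assumption 1 with these constants, with $\Psi=\kappa=0$, for which (1.1) has infinitely many solutions. Here $f$ and $\Phi$ are symmetric, and $h(t,y)=\Pi_{U(t)}(-L_hy)$ for a random subspace $U(t)$.*

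*Proof.* It suffices to use two coordinates. Let $t_0=T-T^*$, $\epsilon=\operatorname{sgn}W_1(t_0)$ and $s=\operatorname{sgn}(\gamma-\tau)$. Let $z$ attain the maximum in (1.3). It lies strictly between $1+\tau$ and $1+\gamma$. Define the random unit vectors
$$
\mathbf e=\frac{\big(1,\ \epsilon\sqrt{|z|}\big)^\top}{\sqrt{1+|z|}},\qquad
\mathbf g=s\,\frac{\big(1,\ -\epsilon\operatorname{sgn}(z)\sqrt{|z|}\big)^\top}{\sqrt{1+|z|}} .
$$
The numbers
$$
c_1:=\langle\mathbf g,\mathbf e+\gamma\mathbb E\mathbf e\rangle=\frac{s(1+\gamma-z)}{1+|z|},\qquad
c_2:=-\langle\mathbf e,\mathbf g+\tau\mathbb E\mathbf g\rangle=\frac{s(z-1-\tau)}{1+|z|}
$$
are deterministic and positive, and $c_1c_2=\Theta$. Put $h=f=0$ on $[0,t_0]$. For $t>t_0$ put
$$
h(t,y)=-L_h\langle\mathbf e,y\rangle\mathbf e,\qquad
f(t,x)=L_f\langle\mathbf g,x\rangle\mathbf g,\qquad
\Phi(x)=L_\Phi\langle\mathbf g,x\rangle\mathbf g .
$$

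On $[t_0,T]$ we look for a solution $X=\varphi\,(\mathbf e+\gamma\mathbb E\mathbf e)$, $Y=\psi\,\mathbf g$ with deterministic scalar functions $\varphi,\psi$. The system becomes
$$
\dot\varphi=L_hc_2\psi,\qquad \dot\psi=-L_fc_1\varphi,\qquad
\varphi(t_0)=0,\qquad \psi(T)=L_\Phi c_1\varphi(T).
$$
The first three equations hold for $\varphi=\sin\nu_*(t-t_0)$ and $\psi=\dot\varphi/(L_hc_2)$. The last one reads
$$L_f\cos\nu_*T^*=L_\Phi\nu_*\sin\nu_*T^*,$$
which holds by (1.3). On $[0,t_0]$ take $X=0$ and $Y(t)=\mathbb E_t[Y(t_0)]$. This is a nonzero solution, and all its multiples are solutions. ∎

**Example 5.3.** Consider the drift $h(t,Y+\tau\mathbb E[Y])$ of [11], so that $\gamma=0$ and $\tau>0$. Let $L_h=L_f=1$ and $L_\Phi=L_\Psi=0$.

- For affine data with deterministic slopes, every $\tau$ is admissible on every horizon.
- For general data and $n=1$, the values admissible on every horizon are exactly $\tau\le1$.
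- For general data and $n\ge2$, the system is always well posed if $\tau^2T^2<2\pi^2(2+\tau)$, and can be ill posed if $\tau^2T^2>2\pi^2(2+\tau)$. The threshold for $\tau$ is asymptotic to $2\pi/T$ as $T\to\infty$.

## 6 Appendix

### 6.1 The proofs of the well-posedness results

*Proof of Lemma 3.1.* Write $v-\bar v=(\xi,u,p,\eta)$, and let $x,y$ be the differences of the associated $X,Y$. Put $e=v-\bar v-\lambda(G(v)-G(\bar v))$. Divide all differences by $\|v-\bar v\|$, so that $\mathsf U^2+\mathsf P^2=1$. We must bound $\|e\|$ from below, and we may assume $\|e\|\le1$.

Fubini's theorem gives
$$
\mathbb E\int_0^T\langle p,x\rangle dt+\mathbb E\langle\eta,x(T)\rangle
=\langle\xi,y(0)\rangle+\mathbb E\int_0^T\langle u+\gamma\mathbb Eu,y\rangle dt .
$$
Set
$$
I_0=\int_0^T\langle\mathbb Eu,\mathbb Ey\rangle dt,\qquad
I_1=\langle\xi,y(0)\rangle+\mathbb E\int_0^T\langle u-\mathbb Eu,\,y-\mathbb Ey\rangle dt .
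$$
Multiplication by $\lambda$ preserves cocoercivity with the same constant. Applying this to the components of $v-\bar v-e$ gives
$$
\mathsf U^2\le-I_1-(1+\tau)I_0+C\|e\|,\qquad
\mathsf P^2\le I_1+(1+\gamma)I_0+C\|e\|.\tag{6.1}
$$
If $\gamma=\tau$, the sum of these inequalities is $1\le2C\|e\|$, as required.

In the other case $\xi=0$. Define $\nu>0$ by $\nu T=\arctan\big(L_f/(L_\Phi\nu)\big)$. Since $T<T^*$, we have $\nu>\nu_*$. For $\varphi\in H^1$ with $\varphi(0)=0$, expanding $\int_0^T|\dot\varphi-\nu\cot(\nu t)\varphi|^2dt\ge0$ gives
$$
L_f\int_0^T|\varphi|^2dt+L_\Phi|\varphi(T)|^2\le\frac{L_f}{\nu^2}\int_0^T|\dot\varphi|^2dt .
$$

Let $\mathsf U_0,\mathsf P_0$ be the norms of the means of $u$ and $(p,\eta)$, and let $\mathsf U_1,\mathsf P_1$ be the norms of their centered parts. Apply the last inequality to the primitives of $\mathbb Eu$ and $u-\mathbb Eu$. Fubini's theorem and the Cauchy–Schwarz inequality give $|I_j|\le\nu^{-1}\sqrt{L_hL_f}\,\mathsf U_j\mathsf P_j$ for $j=0,1$. By orthogonality,
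$$
|I_0|+|I_1|\le\nu^{-1}\sqrt{L_hL_f}\;\mathsf U\mathsf P.\tag{6.2}
$$

Suppose that $\|e\|$ could be arbitrarily small. Passing to a subsequence, we obtain real numbers $\mathsf U,\mathsf P,I_0,I_1$ that satisfy $\mathsf U^2+\mathsf P^2=1$, (6.2), and (6.1) with $e=0$. Multiply the two inequalities in (6.1), and use (1.3) with $z=-I_1/I_0$:
$$
\mathsf U^2\mathsf P^2\le\Theta\,(|I_0|+|I_1|)^2\le(\nu_*/\nu)^2\,\mathsf U^2\mathsf P^2 .
$$
The first inequality also holds if $I_0=0$, because the product is then $-I_1^2$. Hence $\mathsf U\mathsf P=0$. Now (6.2) gives $I_0=I_1=0$, and (6.1) gives $\mathsf U=\mathsf P=0$. This is a contradiction. ∎

*Proof of Theorem 3.3(a), (b).* Suppose that $I-\lambda_0G$ is onto. By Lemma 3.1 its inverse is $C$-Lipschitz. The equation $v-\lambda G(v)=v_0$ can be written as
$$v=(I-\lambda_0G)^{-1}\big(v_0+(\lambda-\lambda_0)G(v)\big).$$
The right side is a contraction when $|\lambda-\lambda_0|\,C\operatorname{Lip}(G)<1$. Starting from $\lambda_0=0$, we reach $\lambda=1$ in finitely many steps. Uniqueness follows from Lemma 3.1. ∎

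In particular, every frozen system, including (3.2), has a unique solution.

*Proof of Lemma 3.2.* (i) Let $M=\max(-\alpha)\ge0$. Fix $t$ and put $\varrho=\inf\{s\ge t:y(s)\ge0\}\wedge T$. The process $x$ is nondecreasing on $[t,\varrho]$, so $x+\alpha\ge-(M-x(t))^+$ there. Either $y(\varrho)\ge0$, or $\varrho=T$ and $y(\varrho)\ge-L(M-x(t))^+$. Optional stopping gives
$$
y(t)=\mathbb E_t\Big[y(\varrho)+\int_t^\varrho q(x+\alpha)\,ds\Big]\ge-L(1+T)(M-x(t))^+ .
$$
With $c=L^2(1+T)$, it follows that
$$x(0)\le c(M-x(0))^+,\qquad \dot x\le c(M-x)^+.$$
The first inequality gives $M-x(0)\ge M/(1+c)$. The second then gives $M-x(t)\ge e^{-cT}M/(1+c)$. Thus $x\le\vartheta\max(-\alpha)$, where $\vartheta=1-e^{-cT}/(1+c)$. Changing signs gives $x\ge-\vartheta\max\alpha$, and (i) follows.

(ii) Let $\alpha$ be Lipschitz with $\alpha(0)=0$. Let $(x^1,y^1)$ and $(x^2,y^2)$ solve (3.2), with the same coefficients and with inputs $(\alpha,0)$ and $(0,\beta)$. Consider
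$$
\mathbb E\Big[g\,(x^1+\alpha)(T)\,x^2(T)+\int_0^Tq\,(x^1+\alpha)\,x^2\,dt\Big].
$$
Compute it once by integrating $y^2(x^1+\alpha)$ by parts, and once by integrating $y^1x^2$ by parts. Both results contain $-\psi y^1(0)y^2(0)-\mathbb E\int_0^Tay^1y^2dt$. Cancelling this term leaves
$$
\int_0^T\mathbb E[y^2]\,d\alpha=\int_0^T\beta\,d\,\mathbb E[x^1].\tag{6.3}
$$

For $\beta\in W^{1,1}$, the integral $\int\beta\,d\alpha$ equals the integral of $\alpha$ against the measure $\beta(T)\delta_T-\beta(0)\delta_0-\dot\beta\,dt$. This measure has mass zero and total variation $\|\beta\|_*$. Therefore
$$
\tfrac12\|\beta\|_*=\sup\Big\{\int_0^T\beta\,d\alpha:\ \alpha\text{ Lipschitz},\ \alpha(0)=0,\ \operatorname{osc}\alpha\le1\Big\}.
$$
By (i), the right side of (6.3) is at most $\tfrac12\vartheta\|\beta\|_*\operatorname{osc}\alpha$. Taking the supremum over $\alpha$ proves (ii). ∎

*Proof of Theorem 3.3(c).* If $\tau=0$, then (3.1) is a fixed point equation for $\alpha$ in the Banach space $\{\alpha\in C[0,T]:\alpha(0)=0\}$ with norm $\operatorname{osc}$. By Lemma 3.2(i), the map is a contraction with constant $|\gamma|\vartheta<1$.

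If $\gamma=0$, then (3.1) is a fixed point equation for $\beta$ in $(W^{1,1},\|\cdot\|_*)$. By Lemma 3.2(ii), the map is a contraction with constant $|\tau|\vartheta<1$. ∎

### 6.2 The proof of Lemma 3.4

Let $\Lambda\ge1$ be a large parameter and $\chi=\Lambda^2/(1+\Lambda^2)$. Write $u_k=x_k-x_{k-1}$ and $p_k=q_k(x_k+\alpha_k)$. In Cases 1–3 below, $\theta_1$ selects one of the following types and there is no further randomness. Coefficients not mentioned are zero.

- **Type $(i,j)$, with $i\le j$.** Here $a_i=q_j=\Lambda$. Then $u_i=-\chi(\alpha_j+\beta_i/\Lambda)$ and $p_j=\chi(\alpha_j/\Lambda-\beta_i)$.
- **Control on $I$.** Here $a_i=\Lambda$ for $i\in I$. Then $u_i=-\Lambda\beta_i$.
- **Cost on $J$.** Here $q_j=\Lambda$ for $j\in J$. Then $p_j=\Lambda\alpha_j$.

Let $D$ be the difference matrix, $(Dx)_k=x_k-x_{k-1}$, so that $\det D=1$. Averaging over types gives
$$
D\,\mathbb Ex=-B\alpha-A\beta,\qquad D^\top\mathbb Ey=Q\alpha-B^\top\beta .
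$$
The matrices $A,Q$ are diagonal and nonnegative, and $B_{ij}=\chi\,P(\text{type }(i,j))$. Put $M_s=D+sB$. Since $\Delta=\det(I-\mathcal R\Sigma)$,
$$
\Delta=\det\begin{pmatrix}M_\gamma&\tau A\\-\gamma Q&M_\tau^\top\end{pmatrix}
=\sum_{|I|=|J|}(\gamma\tau)^{|I|}A_IQ_J\,d_\gamma(I,J)\,d_\tau(I,J).\tag{6.4}
$$
Here $A_I=\prod_{i\in I}A_{ii}$ and $Q_J=\prod_{j\in J}Q_{jj}$. The number $d_s(I,J)$ is the minor of $M_s$ obtained by deleting rows $I$ and columns $J$.

To prove the expansion, first let $M_\gamma,M_\tau$ be invertible. The determinant then equals
$$\det M_\gamma\,\det M_\tau\,\det\big(I+\gamma\tau\,QM_\gamma^{-1}AM_\tau^{-\top}\big).$$
Expand the last factor in principal minors, and apply the Cauchy–Binet formula and Jacobi's identity for complementary minors [9]. The general case follows by continuity.

The following four cases cover the complement of $\mathcal W$.

**Case 1: $\gamma\tau<0$.** Take $r=1$, with control on $\{1\}$ and cost on $\{1\}$ each having probability $1/2$. Then $\Delta=1+\gamma\tau\Lambda^2/4$, which is negative for large $\Lambda$.

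**Case 2: $\gamma\tau>0$ and $\gamma\ne\tau$.** Take $r=4$, $s_0=(\gamma+\tau)/2$ and $m=1/(4+|s_0|)$. Let $k=2$ if $s_0>0$, and $k=3$ if $s_0<0$. Put $I^\circ=\{1,2,3,4\}\setminus\{1,k\}$ and $J^\circ=\{1,3\}$. Use the following types.

| Type | Probability |
|---|---|
| $(1,2)$ | $m$ |
| $(k,4)$ | $m$ |
| control on $I^\circ$ | $m$ |
| cost on $J^\circ$ | $m$ |
| $(1,4)$ | $m^2\lvert s_0\rvert$ |

These probabilities sum to at most $1$. On the remaining event all coefficients vanish.

We have $A_{ii}=m\Lambda$ for $i\in I^\circ$ and $Q_{jj}=m\Lambda$ for $j\in J^\circ$. All other diagonal entries are at most $1/\Lambda$. Since $|I|=|J|$ and the minors are bounded, every term of (6.4) other than $(I^\circ,J^\circ)$ is $O(\Lambda^2)$.

The minor for $(I^\circ,J^\circ)$ uses rows $1,k$ and columns $2,4$. Because $D_{k2}=\operatorname{sgn}s_0$,
$$
d_s(I^\circ,J^\circ)=\det\begin{pmatrix}s\chi m&s\chi m^2|s_0|\\ \operatorname{sgn}s_0&s\chi m\end{pmatrix}
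=m^2s(s-s_0)+O(\Lambda^{-2}).
$$
Its leading term changes sign between $s=\gamma$ and $s=\tau$. Consequently
$$
\Delta=-\tfrac14m^8(\gamma\tau)^3(\gamma-\tau)^2\Lambda^4+O(\Lambda^2).
$$
The error is uniform for $\Lambda\ge1$ and $(\gamma,\tau)$ in a compact set $\mathcal K\subset\{\gamma\tau>0\}$. Hence $\Delta<0$ for $\Lambda=C_{\mathcal K}/|\gamma-\tau|$, with $C_{\mathcal K}$ large enough.

**Case 3: $\gamma\tau=0$ and $s:=\gamma+\tau<-1$.** Take $r=1$ and type $(1,1)$ with probability one. Then $\Delta=1+s\chi$, which is negative for large $\Lambda$.

**Case 4: $\gamma\tau=0$ and $s:=\gamma+\tau>1$.** For any scheme, let $\mathcal R_{11},\mathcal R_{22}$ be the diagonal blocks of $\mathcal R$. The computation leading to (6.3), with sums in place of integrals, gives $\mathcal R_{22}^\top D=D\mathcal R_{11}$. The two blocks thus have the same characteristic polynomial. On either axis, therefore,
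$$\Delta=\det(I+sK),\qquad K:=-\mathcal R_{11}.$$

For $\beta=0$ and $\alpha=-v$, System (3.3) is the optimality system of the convex problem
$$
\min\ \mathbb E\sum_k\Big[\frac{u_k^2}{a_k}+q_k(x_k-v_k)^2\Big]\tag{6.5}
$$
over adapted $u$. Where $a_k=0$, we require $u_k=0$ and omit the first term. The minimizer satisfies $\mathbb Ex=Kv$.

Choose $m\in(0,1)$ with $s(1-m)>1$, and let $r\ge3$. The variable $\theta_1$ selects one of two classes.

- **First class, of probability $m$.** Here $a_1=q_1=a_r=q_r=\Lambda$, and all other coefficients vanish.
- **Second class, of probability $1-m$.** At each step $k\ge2$, the variable $\theta_k$ produces an *outage* with probability $1/\Lambda$. At an outage $(a_k,q_k)=(0,\Lambda)$. At all other steps $(a_k,q_k)=(\Lambda,0)$, except that $a_r=0$ always.

Consider the following competitor in (6.5). In the first class, take $x_k=v_1$ for $k<r$ and $x_r=v_r$. In the second class, take $x_k=v_{k+1}$ whenever $a_k\ne0$. Its control cost is $O(1/\Lambda)$. It pays a state penalty only at two consecutive outages, so its expected penalty is also $O(1/\Lambda)$. Hence the minimum tends to $0$ as $\Lambda\to\infty$.

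It follows that, in the first class, the minimizer satisfies $x_1=\dots=x_{r-1}\to v_1$ and $x_r\to v_r$ in $L^2$. In the second class, an outage at step $k$ is independent of $x_{k-1}$ and forces $x_k=x_{k-1}$. Conditionally on this class, the expected penalty at step $k$ is therefore exactly $\mathbb E(x_{k-1}-v_k)^2$. Thus $x_{k-1}\to v_k$ for $2\le k\le r$, and $x_r=x_{r-1}\to v_r$. The rare outages make this whole class run one step ahead of its target.

We conclude that $K\to K_0$, where
$$
(K_0v)_k=mv_1+(1-m)v_{k+1}\quad(k<r),\qquad (K_0v)_r=v_r .
$$
Expand along the last row, and use the determinant formula for a rank-one perturbation of a triangular matrix:
$$
\det(I+sK_0)=(1+s)\Big[1+sm\sum_{j=0}^{r-2}\big(-s(1-m)\big)^j\Big].
$$
Since $s(1-m)>1$, this is negative for all large odd $r$. Fix such an $r$, and then take $\Lambda$ large. This gives $\Delta<0$ and completes the proof. ∎
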